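# The Price of Symmetry in Linear Programs Can Be Factorial

Claude

*Autonomous unpublished manuscript*

**Abstract.** If a polytope is invariant under the relabellings of $n$ nodes and is expressed by a linear program with $r$ inequalities, then it is also expressed by a symmetric one with $n!\,r$ inequalities. We show that this loss is essentially unavoidable, even when $r$ is polynomial. For every $\varepsilon>0$ there are invariant 0–1 polytopes, with a bounded number of nodes involved in each coordinate, that have linear programs of polynomial size and need symmetric linear programs of size $(n!)^{1-\varepsilon}$. In the edge variables of the complete graph we separate polynomial size from symmetric size $n^{\Omega(n)}$ for a rational polytope, and from symmetric size $2^{\Omega(n)}$ for the base polytope of a matroid. The last bound also holds for symmetric semidefinite programs. All three theorems concern exact formulations.

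## 1. Introduction

The polytopes of most optimization problems on the complete graph $K_n$ do not change when the nodes are renamed. A linear program (LP) that expresses such a polytope with the help of new variables may or may not share this property. Yannakakis [Y] proved that the matching and traveling salesman polytopes need exponential size if it does. He raised the question of what an LP could gain by distinguishing among the nodes, and he expected the gain to be small.

For his two polytopes the gain is not enough to reach subexponential size [FMP, R]. In the approximation of constraint satisfaction problems, too, general programs of polynomial size do no better than the standard symmetric hierarchies [CLRS, LRS]. These results have their own proofs and leave the general question open. If symmetry could always be imposed at, say, quasi-polynomial cost, then every exponential lower bound for symmetric programs would give a strong lower bound for all programs.

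Some cost is known to be necessary. The permutahedron has an LP of size $O(n\log n)$ [Go], while its symmetric LPs have size $\Omega(n^2)$ [Pas]. Kaibel, Pashkovich, and Theis [KPT] showed that the polytope of matchings with $\ell$ edges has an LP of size $2^{O(\ell)}n^{O(1)}$ and needs symmetric size at least about $\binom{n}{\ell/2}$. Taking $\ell=\log n$ separates polynomial size from $n^{\Omega(\log n)}$. To our knowledge this is the largest separation from polynomial size known for relabellings of nodes. See [Po] for a recent account of the subject.

Larger gaps are known in two other settings. One is that of other groups, such as the symmetries of a regular polygon [GPT] or the signed permutations of the parity polytope [FSP]. The other is that of programs that only have to separate the graphs with a given property from the remaining graphs [ADO]. In that setting the small program need not project onto an invariant polytope. The difficulty in our problem is that an asymmetric construction must produce an exactly invariant polytope, with every facet accounted for.

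We prove three separations. In each of them the polytope is invariant and has an LP of polynomial size.

| | Polytope | Lower bound | Applies to |
|---|---|---|---|
| Theorem 1 | base polytope of a matroid on the edges of $K_n$ | $2^{\Omega(n)}$ | symmetric linear and semidefinite programs |
| Theorem 2 | 0–1 polytope with $O(1/\varepsilon)$ nodes in each coordinate | $(n!)^{1-\varepsilon}$ | symmetric linear programs |
| Theorem 3 | rational polytope in the edge variables of $K_n$ | $\lfloor n/12\rfloor!$ | symmetric linear programs |

Symmetry can always be imposed at the cost of a factor $n!$. Theorem 2 is therefore optimal up to the $\varepsilon$, and Theorem 3 is optimal up to the constant in the exponent. The three polytopes are constructed for this purpose. We also show an exponential gap for relaxations that enforce a classical family of facets of the Boolean quadric polytope.

Section 2 contains the definitions. In Section 3 we construct the matroid, by combining the graphs of Cai, Fürer, and Immerman [CFI] with the known passage from Boolean formulas to linear programs [H, GJW, FHW]. The factorial bounds need a different idea, which we develop in Section 4. We consider an inequality that is strict at a point but becomes tight whenever a few nodes of the point are permuted. A symmetric LP that implies such an inequality must have a facet with a very small stabilizer. On the other hand, hashing and binary search let an asymmetric LP imply a whole convex family of such inequalities. In Section 5 we build the polytopes of Theorems 2 and 3 from this family.

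## 2. Preliminaries

Let $N=\{1,\dots,n\}$ be the set of nodes. The symmetric group $S_n$ acts on the variables $x$ by permuting them. For edge variables, $\pi$ sends $x_{ij}$ to $x_{\pi(i)\pi(j)}$. A polytope $P$ is *invariant* if $\pi P=P$ for all $\pi$. We identify sets, and in particular graphs, with their characteristic vectors.

An LP in $x$ and further variables *expresses* $P$ if its feasible region $Q$ projects onto $P$. Its *size* is the number of its inequalities. It is *symmetric* if there are a finite group $\Gamma$ of affine maps preserving $Q$ and a homomorphism from $\Gamma$ onto $S_n$ such that each element of $\Gamma$ acts on $x$ as its image does. In [Y] the maps must permute the variables, so our lower bounds cover that definition.

A *semidefinite program* of size $r$ is given by an affine space $L$ of pairs $(x,Z)$, where $Z$ is a real symmetric $r\times r$ matrix. A pair in $L$ is feasible if $Z\succeq0$. The program is *symmetric* if there are a finite group $\Gamma$, a homomorphism $\gamma\mapsto\pi_\gamma$ onto $S_n$, and an orthogonal representation $\rho$ of $\Gamma$ such that the maps
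$$(x,Z)\mapsto(\pi_\gamma x,\ \rho(\gamma)Z\rho(\gamma)^T)$$
preserve $L$.

A symmetric LP gives a symmetric semidefinite program of no larger size. To see this, choose a point in the relative interior of $Q$ that is fixed by $\Gamma$, and scale the slack of each facet to be 1 there. Then $\Gamma$ permutes the slacks, and we place them on the diagonal of $Z$.

**PROPOSITION.** *An invariant polytope that is expressed by an LP of size $r$ is expressed by a symmetric LP of size $n!\,r$.*

*Proof.* For every $\pi\in S_n$ take a copy of the LP, with its own new variables, stating that $\pi x\in P$. A relabelling permutes the copies. ∎

We use three known facts.

*Fact 1* [Y]. Let finitely many linear inequalities hold on a finite set $V$. Suppose that their slacks, as functions on $V$, are nonnegative combinations of $r$ fixed nonnegative functions. Then there is an LP of size $r$ whose projection contains $V$ and satisfies all the inequalities. It has one nonnegative variable for each function and one equation for each slack.

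*Fact 2* (Bochert; see [DM]). A subgroup $K$ of $S_k$ that contains no 3-cycle has index at least $\lceil k/2\rceil!$.

We recall the argument. Let $B$ be a smallest set whose pointwise stabilizer in $K$ is trivial. If $|B|>k/2$, then some $g\ne1$ in $K$ moves only points of $B$. Let $i$ be one of them. Some $h\neq1$ in $K$ fixes $B-\{i\}$ pointwise, and it must move $i$. The supports of $g$ and $h$ meet only in $i$, so their commutator is a 3-cycle. Hence $|B|\le k/2$, and $|K|\le k!/(k-|B|)!$.

*Fact 3* (Kempe, Pyber, and Shalev [KPS, Theorem A]). Let $\mu$ be the least number of points moved by a nonidentity element of $K\le S_n$. Then $|K|\le n^{10n/\mu}$ if $\mu\le\log_2n$, and $|K|\le2^{10n}$ if $\mu\ge\log_2n$.

## 3. A Matroid on the Edges of the Complete Graph

**THEOREM 1.** *For all large $n$ there is a matroid on the edges of $K_n$ whose base polytope $P$ is invariant and is expressed by an LP of size $n^{O(1)}$, while every symmetric linear or semidefinite program that expresses $P$ has size $2^{\Omega(n)}$.*

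*Proof.* The bases will be all graphs with a certain number of edges, except for those in a family $\mathcal H$. There are four steps.

1. Define $\mathcal H$ and recognize it by a small Boolean formula.
2. Turn the formula into an LP for $P$.
3. Write a member of $\mathcal H$ as an affine combination of relabelled copies of a basis.
4. Show that small symmetric programs accept this combination.

*Step 1.* Let $m$ be the largest even integer with $8m\le n$. Fix a cubic graph $X$ on $\{1,\dots,m\}$, with edge set $F$, in which at least $\eta|U|$ edges leave every set $U$ of at most $m/2$ vertices. Such graphs exist for an absolute constant $0<\eta\le1$ [Bo]. Let $V_j$ be the group of the four 0–1 vectors of even weight indexed by the three edges at $j$, with addition modulo 2.

For $t\in\mathbb F_2^F$ we define a graph $G_t$ on $N$, a variant of the construction in [CFI]. Choose disjoint sets $A_1,\dots,A_m,B_1,\dots,B_m$ of four nodes each, and identify $B_j$ with $\{j\}\times V_j$. For every edge $e=jl$ of $X$, join $(j,a)$ to $(l,b)$ when $a_e+b_e=t_e$. Join every node of $A_j$ to all of $B_1\cup\dots\cup B_j$. The remaining nodes are isolated.

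The nodes of $A_j$ have degree $4j$, and those of $B_j$ have degree $4(m-j)+10$. Thus all degrees are even, and the degree of a node determines its set. All the $G_t$ have the same number $M$ of edges.

Consider any graph with the same multiset of degrees as $G_0$. A *selection* chooses, for each $j$, one of the four nodes of degree $4(m-j)+10$. Its *parity* is the parity of the number of edges $jl$ of $X$ whose two chosen nodes are nonadjacent. Let $\mathcal H$ consist of the graphs with this multiset of degrees in which every selection is odd. This family is closed under relabelling. In $G_t$ the selection $(a^1,\dots,a^m)$ has parity
$$\sum_{e=jl}(a^j_e+a^l_e+t_e)=\sum_et_e .$$
So $G_0\notin\mathcal H$, while $G_t\in\mathcal H$ if $t$ has odd weight.

**CLAIM 1.** *Membership in $\mathcal H$ is decided by a Boolean formula of polynomial size.*

*Proof.* Symmetric Boolean functions have formulas of polynomial size [W], and hence so do their compositions of bounded depth and polynomial fan-in. Such compositions check the degrees, decide whether a node is the $i$th node of a given degree, and decide whether two nodes described in this way are adjacent.

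Every selection is odd if and only if the selection of all first nodes is odd and changing one chosen node never changes the parity. The effect of a change at $j$ depends only on the old and new nodes at $j$ and on the choices at its three neighbors in $X$. So it remains to check one parity and $O(m)$ conditions of bounded size. ∎

*Step 2.* Two members of $\mathcal H$ cannot differ in exactly two edges, because all degrees in their symmetric difference are even. Therefore the graphs with $M$ edges that are not in $\mathcal H$ are the bases of a (sparse paving) matroid. Let $P$ be their convex hull. Write $x(H)=\sum_{e\in H}x_e$, and let $Q$ be the polytope $0\le x\le1$, $\sum_ex_e=M$. The following is a simple case of removing vertices from a polytope (compare [AADK]).

**CLAIM 2.** $P=\{x\in Q: x(H)\le M-1\text{ for all }H\in\mathcal H\}$.

*Proof.* The right-hand side contains $P$. We show that every objective $c$ attains its maximum over it at a basis. Let $H$ be a set of $M$ edges of greatest weight. If $H\notin\mathcal H$ we are done.

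Otherwise let $a$ be the least weight in $H$, and let $b\le a$ be the greatest weight outside $H$. A point $x$ of the right-hand side has total value $M-x(H)\ge1$ outside $H$. Hence
$$c\cdot H-c\cdot x\ \ge\ (M-x(H))(a-b)\ \ge\ a-b .$$
Exchanging the two edges of weights $a$ and $b$ gives a graph that attains this bound and is not in $\mathcal H$. ∎

We now apply the construction of [FHW] to a formula $\varphi$ for the complement of $\mathcal H$, with all negations at the leaves. We assign a polytope $R(\psi)\subseteq Q$ to each subformula $\psi$.

- A literal gets the face $x_e=1$ or $x_e=0$ of $Q$ on which it is true.
- A conjunction gets the intersection of the polytopes of its two parts.
- A disjunction gets the convex hull of their union.

At each gate the sizes of the LPs add, up to an additive constant [Ba]. So $R(\varphi)$ has an LP of polynomial size.

Let $H$ be a graph with $M$ edges. If $H$ satisfies $\psi$, then $H\in R(\psi)$. If it does not, then $x(H)\le M-1$ holds on $R(\psi)$. Both statements are clear for literals and are preserved by the two kinds of gates. By Claim 2, $R(\varphi)=P$.

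*Step 3.* The group $\Delta=V_1\times\dots\times V_m$ is a subgroup of $S_n$, acting on each $B_j$ by translation. For $g=(g^1,\dots,g^m)$ we have $gG_0=G_{\partial g}$, where $(\partial g)_e=g^j_e+g^l_e$ for $e=jl$. The *weight* of a character of $\Delta$ is the number of factors $V_j$ on which it is nontrivial. For $S\subseteq F$ put
$$\chi_S(g)=(-1)^{\sum_{e\in S}(\partial g)_e}.$$
This character is trivial on $V_j$ exactly when $S$ contains all or none of the edges at $j$. Since $X$ is connected, $\chi_S=\chi_{S'}$ if and only if $S'$ is $S$ or $F-S$.

Fix $t$ of odd weight. As in the parity lower bounds of Grigoriev [Gr] and Schoenebeck [S], define a linear functional $E$ on the functions on $\Delta$ by
$$E[\chi_S]=(-1)^{\sum_{e\in S}t_e}\qquad\text{if }|S|<|F|/2,$$
and $E[\chi]=0$ for all other characters. Since $E[1]=1$, applying $E$ to a function takes an affine combination of its values.

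The coordinate of $gG_0$ for the pair $(j,a),(l,b)$ with $e=jl\in F$ is $\frac12\big(1+(-1)^{a_e+b_e}\chi_{\{e\}}(g)\big)$. The other coordinates do not depend on $g$. Hence
$$E[gG_0]=G_t. \tag{1}$$

**CLAIM 3.** *Let $Y(g)=\sum_\chi\chi(g)Y_\chi$, where the $Y_\chi$ are symmetric matrices and the characters have weight less than $\eta m/64$. Then $E[Y(g)^2]\succeq0$.*

*Proof.* Suppose $\chi_S$ has weight $w$. No edge of $X$ joins a vertex with all its edges in $S$ to a vertex with none. Let $U$ be the smaller of these two sets of vertices. Every edge leaving $U$ ends at one of the $w$ remaining vertices, so $|U|\le3w/\eta$. It follows that $S$ or $F-S$ has at most $3(w+|U|)\le12w/\eta$ edges. If $w<\eta m/32$, this is less than $3m/8=|F|/4$.

Call two characters in the sum equivalent if their product is some $\chi_S$. For inequivalent characters $E[\chi\chi']=0$. In each class fix a member $\chi_0$, and write every member as $\chi=\chi_0\chi_{S(\chi)}$ with $|S(\chi)|<|F|/4$. The symmetric difference of two such sets has fewer than $|F|/2$ edges. So within a class $E[\chi\chi']=\sigma_\chi\sigma_{\chi'}$, where $\sigma_\chi=E[\chi_{S(\chi)}]$. Thus $E[Y(g)^2]$ is the sum, over the classes, of the squares of the symmetric matrices $\sum_\chi\sigma_\chi Y_\chi$. ∎

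*Step 4.* Take a symmetric semidefinite program of size $r$ that expresses $P$, and a feasible pair $(G_0,Z)$. Let $W$ be the space of symmetric matrices fixed by the kernel of $\Gamma\to S_n$. By averaging over the kernel we may assume that $Z\in W$. Then $Y=Z^{1/2}$ is also in $W$. The group $S_n$ acts on $W$, and $(\pi Y)^2=\pi Z$.

Decompose $W$ into eigenspaces of $\Delta$. Each automorphism of $V_j$ is a permutation of the nodes of $B_j$ that normalizes $\Delta$, and these automorphisms are transitive on the three nontrivial characters of $V_j$. So if a character of weight $w$ occurs in $W$, then at least $3^w$ different characters occur, and $3^w\le r^2$.

Suppose that $r^2<3^{\eta m/64}$. Then Claim 3 applies to $Y(g)=gY$ and gives $E[gZ]\succeq0$. The pair $(E[gG_0],E[gZ])$ lies in $L$, since it is an affine combination of feasible pairs. It is therefore feasible. By (1) its projection is $G_t$, which is not in $P$. This contradiction shows that $r\ge3^{\eta m/128}$. ∎

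## 4. Inequalities That Are Tight Around a Point

The factorial lower bounds rest on the following observation. As in [Y, KPT, BP], we look at the stabilizer of one constraint.

**LEMMA 1.** *Let the projection of a symmetric LP of size $r$ satisfy a linear inequality, and let $v$ be a point of the projection at which the inequality is strict. Then $S_n$ has a subgroup $K$ of index at most $r$ such that the inequality is strict at $\pi v$ for all $\pi\in K$.*

*Proof.* Let $Q$ be the feasible region, let $q\in Q$ project to $v$, and let $Q'$ be the face of $Q$ on which the inequality is tight. If $Q'$ is empty, take $K=S_n$.

Otherwise some facet $\Phi$ of $Q$ contains $Q'$ and misses $q$. The stabilizer of $\Phi$ in $\Gamma$ has index at most $r$, and so does its image $K$ in $S_n$. For $\gamma$ in the stabilizer we have $\gamma q\notin\Phi$, and hence $\gamma q\notin Q'$. ∎

We turn to what an asymmetric LP can do. Let $\Sigma$ be an alphabet with at most $n$ letters, and let $1\le s\le n$. A *word* is an element of $\Sigma^N$. Let $d_p(y,z)$ be the number of positions in $[p]=\{1,\dots,p\}$ at which the words $y$ and $z$ differ, and let $d=d_n$.

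Choose vectors $h(i,a)\in\mathbb F_2^\ell$, for $i\in N$ and $a\in\Sigma$, such that no nonempty collection of at most $4s$ of them has sum zero. A greedy choice succeeds when $2^\ell>(n^2+1)^{4s}$, so we can take $2^\ell=n^{O(s)}$. Put $h_p(z)=\sum_{i\le p}h(i,z_i)$. A *$p$-class* is a nonempty set of the form $\{z:h_p(z)=\sigma\}$. By the choice of the vectors,
$$d_p(z,z')\notin\{1,\dots,2s\}\quad\text{for }z,z'\text{ in the same }p\text{-class}. \tag{2}$$

For each $p$ fix a balanced binary tree with leaves $1,\dots,p$, and regard its vertices as intervals. A *probe* is specified by $p$, a coordinate $j\le\ell$, a leaf $i$, a letter $a$, and one bit for each interval on the path from the root to $i$. It is the set of words $z$ with $z_i=a$ such that, for each interval $J$ on the path, the $j$th coordinate of $\sum_{i'\in J}h(i',z_{i'})$ is the given bit. There are at most $4\ell n^4$ probes.

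We say that a set of words is *pinned against $y$* on $I\subseteq[p]$ if, at each position of $I$, all its words have the same letter and this letter differs from that of $y$. The next lemma iterates the binary search for the Karchmer–Wigderson game of parity [KW].

**LEMMA 2.** *Let $C$ be a $p$-class, let $B\subseteq C$ be pinned against $y$ on $I$, and let $t\ge|I|$. Suppose that no $z\in C$ has $|I|\le d_p(z,y)<t$. Then $B$ can be partitioned into sets, each of which is the intersection of $B$ with $t-|I|$ probes and is pinned against $y$ on $t$ positions of $[p]$.*

*Proof.* By induction it suffices to treat $t=|I|+1$. Let $y'$ be obtained from $y$ by writing the common letters of $B$ on $I$. Then $y'\notin C$, so $h_p(y')$ differs in some coordinate $j$ from the value of $h_p$ on $C$.

For $z\in B$, call an interval *odd* if the $j$th coordinates of the sums of $z$ and $y'$ over it differ. The root is odd, and every odd interval other than a leaf has exactly one odd child. So there is a unique path of odd intervals from the root to a leaf $i$. At this leaf $z_i\ne y'_i$, which implies that $i\notin I$ and $z_i\neq y_i$. The words of $B$ with a given leaf $i$ and a given letter $z_i$ form the intersection of $B$ with one probe. ∎

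**EXAMPLE.** The Boolean quadric polytope is the convex hull of the vectors with coordinates $z_i$ and $z_iz_j$, for $z\in\{0,1\}^N$. For every $y\in\{0,1\}^N$ it satisfies the linear inequality
$$\tfrac12(d-1)(d-2)\ge0,\qquad d=d(z,y).$$
These are Padberg's clique inequality on all $n$ nodes [Pad] and its $2^n$ switchings.

Take $s=1$ and $p=n$. On a class that does not contain $y$, one probe pins a position against $y$. The slack is then the number of pairs of other positions at which $z$ differs from $y$. On the class of $y$, write the slack as
$$1+\tfrac12\sum_i[z_i\ne y_i]\,(d-3).$$
On the words of this class with $z_i\ne y_i$, two probes pin two more positions, by (2) and Lemma 2. Then $d-3$ counts the remaining differences. So all the slacks are nonnegative combinations of polynomially many indicator functions. By Fact 1, some LP of polynomial size contains the polytope in its projection and implies all these inequalities.

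Now suppose that such an LP is symmetric and has size $r$. Apply Lemma 1 to a word $y$ with $\lfloor n/2\rfloor$ ones and to its own inequality. A 3-cycle that changes $y$ changes exactly two positions, so $K$ contains no such 3-cycle. But for large $n$, a subgroup of index less than $\binom n{\lfloor n/5\rfloor}$ contains all 3-cycles outside some set of fewer than $n/5$ nodes [DM, Section 5.2]. Hence $r\ge\binom n{\lfloor n/5\rfloor}$.

The small LP in this example is only a relaxation, and its projection need not be invariant. To obtain exact formulations we have to handle a much larger family of inequalities.

A *term* $T$ is an assignment of letters to exactly $s$ positions. We put $T(z)=1$ if the word $z$ extends $T$, and $T(z)=0$ otherwise. Two terms *clash* if they have the same positions and differ at every one of them. A weighting $w\ge0$ of the terms is *admissible* if
$$w(T)+w(T')\ge2\qquad\text{whenever }T\text{ and }T'\text{ clash}.$$
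We write $w(z)=\sum_Tw(T)T(z)$.

A *cell* is the intersection of a $p$-class, for some $p$, with at most $2s$ probes and at most two sets of the form $\{z:T(z)=1\}$. There are $n^{O(s)}$ cells. The following lemma is the main technical result of the paper.

**LEMMA 3.** *If $w$ is admissible and $w(z)\ge1$ for all words $z$, then the function $w(z)-1$ is a nonnegative combination of indicator functions of cells.*

*Proof.* Call a term *heavy* if its weight is at least 1. Let $p_0\le n$ be the largest integer for which some word $y$ extends no heavy term within $[p_0]$, and fix such a $y$. Admissibility gives:

$(*)$ Every term within $[p_0]$ that differs from $y$ at all its positions is heavy.

Put $p=\min(p_0+1,n)$, and let $w_p(z)$ be the contribution to $w(z)$ of the terms within $[p]$. Then $w_p(z)\ge1$ for all $z$. This is the hypothesis if $p_0=n$, and otherwise it follows from the maximality of $p_0$.

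Every term is a sum of indicators of cells. So it is enough to represent $w_p(z)-1$, and we may do this separately on each $p$-class $C$. From now on all terms lie within $[p]$. Let $z^*$ be a word of $C$ that minimizes $d_p(z^*,y)$.

*Case 1: $d_p(z^*,y)>s$.* Apply Lemma 2 with $B=C$, $I=\emptyset$, and $t=s+1$. Each part is pinned against $y$ on at least $s$ positions of $[p_0]$. By $(*)$, one heavy term is true throughout the part. Subtracting 1 from the weight of this term writes $w_p-1$ on the part as a nonnegative combination of terms. We have used $s+1\le 2s$ probes.

*Case 2: $d_p(z^*,y)\le s$.* Since $w_p(z^*)\ge1$, we can choose numbers $0\le\mu(T)\le w(T)$ with sum 1, indexed by the terms that $z^*$ extends. Let
$$g(z)=\sum_{T(z^*)=0}w(T)T(z).$$
Then
$$w_p(z)-1=\sum_{T(z^*)=1}\big(w(T)-\mu(T)\big)T(z)+\sum_{T(z^*)=1}\mu(T)\big(g(z)+T(z)-1\big).$$
It remains to represent $g+T-1$ on $C$, for a fixed term $T$ that $z^*$ extends.

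Partition $C$ according to the letters on the positions of $T$. On the part where $T(z)=1$ the function equals $g$, which has the required form.

On any other part $B$ the function equals $g-1$, and $B$ is pinned against $z^*$ on some position $i$. By (2) we can apply Lemma 2 to $B$, with $z^*$ in place of $y$, with $I=\{i\}$, and with $t=2s+1$. This uses $2s$ probes. In each resulting part, at most $s$ of the pinned positions have $z^*$ different from $y$, and at most one lies outside $[p_0]$. So there are $s$ pinned positions in $[p_0]$ at which $z^*$ agrees with $y$.

The letters of the part on these positions form a term that is heavy by $(*)$ and that $z^*$ does not extend. This term occurs in $g$ and is true throughout the part. We subtract 1 from its weight, as in Case 1. ∎

## 5. Factorial Gaps

Admissibility is invariant under permutations of the positions, although the cells are not. We first use this to construct a 0–1 polytope all of whose nontrivial inequalities are admissible.

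**THEOREM 2.** *Let $m$ be even, with $4\le m\le\log_2n$. There is an invariant 0–1 polytope in $n^{O(m)}$ variables, each involving $2m+1$ nodes, that is expressed by an LP of size $n^{O(m)}$, while every symmetric LP that expresses it has size at least*
$$\max\Big(\lceil n/2\rceil!,\ \ n!\big/n^{10n/m}\Big).$$
*In particular, for every $\varepsilon>0$ a fixed $m=O(1/\varepsilon)$ gives polynomial size without symmetry and, for large $n$, size at least $(n!)^{1-\varepsilon}$ with it.*

*Proof.* Let $\Sigma=\{1,\dots,n\}$ and $s=2m+1$. The ground set $\Omega$ consists of two copies, $(T,1)$ and $(T,2)$, of each term. A permutation of the nodes acts on words and terms by moving the positions. It leaves the letters unchanged. We call two kinds of subsets of $\Omega$ *generators*:

- for each word $z$, the set $u(z)$ of both copies of all terms that $z$ extends;
- for each ordered pair of clashing terms, the set $\{(T,1),(T',2)\}$.

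Let $P$ be the convex hull of all subsets of $\Omega$ that contain a generator. It is invariant.

*Upper bound.* If we increase a coordinate of a point of $P$ without exceeding 1, the point stays in $P$. Therefore $P$ is described by $0\le x\le1$ and finitely many inequalities $c\cdot x\ge1$ with $c\ge0$.

Given such an inequality, put $w(T)=c(T,1)+c(T,2)$. Its validity on the two generators of a clashing pair shows that $w$ is admissible. Its validity on $u(z)$ says that $w(z)\ge1$. By Lemma 3, the slack $w(z)-1$ at $u(z)$ is a nonnegative combination of indicators of cells.

Choose a generator inside each vertex of $P$. The slack of the vertex is the slack of its generator plus the weights of its additional elements. So all slacks are nonnegative combinations of the following functions of the vertex:

- for each cell, the indicator that the generator is $u(z)$ with $z$ in the cell;
- for each generator of the second kind, the indicator that it was chosen;
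- for each $\omega\in\Omega$, the indicator that $\omega$ is an additional element, together with $x_\omega$ and $1-x_\omega$.

There are $n^{O(m)}$ of these functions, and Fact 1 gives the LP.

*Lower bound.* Let $y$ be a word with $n$ different letters, and put
$$f(z)=\prod_{j=1}^m\big(d(z,y)-j\big).$$
Since $m$ is even, $f$ is nonnegative. It vanishes exactly when $1\le d(z,y)\le m$.

The function $f$ is a polynomial of degree $m$ in the indicators $[z_i\ne y_i]$, so it is a linear combination of terms. The sum of all terms is a positive constant. Hence we can write $f(z)=\sum_Tb(T)T(z)-\beta$ with $b\ge0$ and $\beta>0$.

Call a term *far* if it differs from $y$ at more than $m$ positions. Give both copies of $T$ the coefficient $b(T)/2$, increased by $\beta$ if $T$ is far, and call the resulting vector $c$. The inequality $c\cdot x\ge\beta$ holds on every $u(z)$. It also holds on generators of the second kind, because at least one of any two clashing terms is far. So it is valid for $P$.

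If $d(z,y)\le m$, then $z$ extends no far term, and the slack at $u(z)$ is $f(z)$. Thus the inequality is strict at $u(y)$, and it is tight at $\pi u(y)=u(\pi y)$ for every $\pi\neq1$ that moves at most $m$ nodes.

By Lemma 1, a symmetric LP of size $r$ gives a subgroup $K$ of index at most $r$ in which every nonidentity element moves more than $m$ nodes. Fact 2 gives $r\ge\lceil n/2\rceil!$. Since $m\le\log_2n$, Fact 3 gives $|K|\le n^{10n/m}$. ∎

We now return to the variables $x_{ij}$ of [Y]. Here a linear function sees only pairs of nodes, so the polynomial $f$ above is not available. We replace it by letting the nodes move in groups of five.

**THEOREM 3.** *For all large $n$ there is an invariant rational polytope in the edge variables of $K_n$ that is expressed by an LP of size $n^{O(1)}$, while every symmetric LP that expresses it has size at least $\lfloor n/12\rfloor!$.*

*Proof.* Take $\Sigma=N$ and $s=36$, and regard permutations as words. A term *moves* one of its positions $i$ if its letter there is not $i$. We first define the polytope and its small LP. Then we construct a nonnegative function that vanishes only near the identity, and finally we perturb this function and apply Lemma 1.

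*Step 1.* Let $k=\lfloor n/6\rfloor$. Arrange $5k$ nodes in a grid, as pairs $(a,\alpha)$ with *column* $a\in\{1,\dots,k\}$ and *row* $\alpha\in\{1,\dots,5\}$. The other nodes are *markers*, denoted $1^*,2^*,\dots$. There are at least $k$ of them. For a large integer $Z$ define edge weights $v$ as follows.

- Between $(a,\alpha)$ and $(b,\beta)$ the weight is $a^\alpha b^\beta$ if $a\ne b$, and 0 if $a=b$.
- Between $(a,\alpha)$ and $b^*$ it is $Z\alpha$, increased by 1 if $\alpha=1$ and $a=b$.
- Between $a^*$ and $b^*$ it is $Z^2(a+b)$.

Call each row and each single marker a *type*. Let $\deg i$ be the sum of the weights at node $i$. For large $Z$ the degrees of different types lie in disjoint intervals.

For a vector $x$ indexed by the edges, define a function on $S_n$ by
$$f_x(\pi)=\sum_{i<j}x_{ij}\,v_{\pi(i)\pi(j)} .$$
These functions form a vector space $\mathcal L$ that contains the constants. Let $R$ be a large integer, to be fixed in Step 3. Let $P$ be the set of $x$ with all $|x_{ij}|\le R$ such that

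(i) $f_x(\pi)+1=w(\pi)$ on $S_n$ for some admissible weighting $w$, and

(ii) $f_x\ge0$ on $S_n$.

Since $f_{\rho x}(\pi)=f_x(\pi\rho)$, the set $P$ is invariant.

Let $x\in P$ and take $w$ as in (i). Add 1 to the weight of every term with a repeated letter. This does not change $w$ on permutations, and it makes $w(z)\ge1$ for all words. By Lemma 3, $f_x$ is a nonnegative combination of indicators of cells on $S_n$. Conversely, any such combination satisfies (ii).

So we can express $P$ using new variables for the weights and for the coefficients of the cells. The two representations of $f_x$ are systems of linear equations, and there are only $n^{O(1)}$ inequalities. In particular, $P$ is a rational polytope.

*Step 2.* Choose a threshold in each gap between the degree intervals of consecutive types. For nodes $i$ and $j$, let $b_i(j)$ be the sum of $|\deg j-\theta|$ over the thresholds $\theta$ that lie between $\deg i$ and $\deg j$. Then $b_i(j)\ge0$, with equality exactly when $i$ and $j$ have the same type. Moreover,
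$$\sum_ib_i(\pi(i))=\sum_\theta\Big[\sum_{i:\ \deg i<\theta}\big(\deg\pi(i)-\theta\big)+\sum_j\max(\theta-\deg j,\,0)\Big],$$
so this sum belongs to $\mathcal L$.

Say that column $a$ is *intact* under $\pi$ if there is a column $a'$ with $\pi(a,\alpha)=(a',\alpha)$ for all $\alpha$. Put
$$D_a(\pi)=\sum_ib_i(\pi(i))+\sum_{i<j}v_{\pi(i)\pi(j)},$$
where both sums range over the nodes of column $a$. The only edges of weight zero lie within columns. So $D_a\ge0$, with equality exactly when column $a$ is intact.

For columns $a<b$ consider the polynomial
$$\phi^{ab}(X,Y)=XY(X-a)^2(X-b)^2(Y-a)^2(Y-b)^2=\sum_{\alpha,\beta=1}^5\phi^{ab}_{\alpha\beta}X^\alpha Y^\beta,$$
and put
$$\Phi_{ab}(\pi)=\Lambda\big(D_a(\pi)+D_b(\pi)\big)+\sum_{\alpha,\beta}\phi^{ab}_{\alpha\beta}\,v_{\pi(a,\alpha)\,\pi(b,\beta)} .$$
Choose $\Lambda$ so large that every $\Phi_{ab}$ is positive whenever one of its two columns is not intact. If both are intact, with images $a'$ and $b'$, then $\Phi_{ab}=\phi^{ab}(a',b')$. This number is nonnegative, and it is positive exactly when $\{a',b'\}$ is disjoint from $\{a,b\}$. Define
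$$A(\pi)=\Lambda(k-1)\sum_{\text{markers }i}b_i(\pi(i))+\sum_{a<b}\Phi_{ab}(\pi).$$
All the $b_i$ occur here with the same coefficient, so $A\in\mathcal L$. Every summand is nonnegative.

Suppose that $\pi$ moves a node in each of four columns. Then one of the six functions $\Phi_{ab}$ on these columns is positive. This is clear unless all four columns are intact. If they are intact, then each is moved to another column, and a pair $\{a,b\}$ meets its image only if $a'=b$ or $b'=a$. This happens for at most four of the six pairs.

On the other hand, a pair of columns that is disjoint from its image requires at least four moved columns. It follows that $A(\pi)=0$ if and only if $\pi$ fixes all markers, keeps all columns intact, and moves at most three columns.

Let $\mathcal K$ be the cone of functions on $S_n$ that are nonnegative combinations of terms. It contains every nonnegative function that depends on the values of $\pi$ at no more than 36 nodes. Let $\mathcal T$ be the set of terms that move at least 16 positions.

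**CLAIM 4.** *There is a $\delta>0$ such that $A-\delta\sum_{T\in\mathcal T}T\in\mathcal K$.*

*Proof.* Take $T\in\mathcal T$ and a set $S$ of 16 positions that it moves. Let $m_S(\pi)$ be the indicator that $\pi$ moves every node of $S$.

The set $S$ contains a marker or meets at least four columns. Let $A_S$ consist of the summands of $A$ that belong to one such marker, or to the pairs among four such columns. It depends on at most 20 nodes and is positive wherever $m_S=1$. For small $\delta'>0$ the three functions
$$A-A_S,\qquad A_S-\delta'm_S,\qquad \delta'(m_S-T)$$
are therefore in $\mathcal K$, and so is their sum $A-\delta'T$. Now average over $T\in\mathcal T$. ∎

*Step 3.* The function
$$g(\pi)=\sum_{a=1}^k\big(v_{\pi(a,1)\,\pi(a^*)}-Z\big)-(k-3)$$
belongs to $\mathcal L$. Wherever $A$ vanishes, $g$ equals 3 minus the number of moved columns, and so it is nonnegative there. Since $g$ is a linear combination of terms and the sum of all terms is a positive constant, we have $1+\kappa g\in\mathcal K$ for some $\kappa>0$.

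Put $f=\Lambda'A+\kappa g$, where $\Lambda'\ge2/\delta$ is large enough to make $f$ nonnegative on $S_n$. By Claim 4, $f+1$ is represented by a nonnegative weighting that is at least 2 on $\mathcal T$. Of any two clashing terms, one moves at least 18 positions. So this weighting is admissible. Write $f=f_{x^*}$, and choose $R$ so large that $x^*\in P$.

The inequality $x\cdot v\ge0$ is valid for $P$ by (ii), and its slack at $\rho x^*$ is $f(\rho)$. This slack is $3\kappa>0$ when $\rho$ is the identity, and it is zero when $\rho$ is a 3-cycle of columns.

By Lemma 1, a symmetric LP of size $r$ gives a subgroup $K$ of index at most $r$ that contains no 3-cycle of columns. The permutations that fix the markers and keep all columns intact form a copy of $S_k$. Its intersection with $K$ has index at most $r$ in it and contains no 3-cycle. By Fact 2, $r\ge\lceil k/2\rceil!\ge\lfloor n/12\rfloor!$. ∎

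## 6. Open Problems

For linear programs, the largest possible cost of symmetry is now known up to the constant in the exponent. Several narrower questions remain.

(1) For 0–1 polytopes in the edge variables of $K_n$ we have only the gap $2^{\Omega(n)}$ of Theorem 1. Can the gap be $n^{\Omega(n)}$ for such polytopes?

(2) Lemma 1 is specific to linear programs, and Theorems 2 and 3 give no bound for semidefinite programs. Can symmetry cost more than $2^{O(n)}$ for them?

(3) Is there a classical polytope that has an LP of polynomial size but no symmetric LP of quasi-polynomial size? The example of Section 4 shows such a gap for a classical family of facets, but only for relaxations.
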